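# Portfolio Management with Optimal Regret in the Space of the Newton Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The Online Newton Step of Agarwal, Hazan, Kale and Schapire manages $n$ stocks in $O(n^2)$ space, but its logarithmic regret bound requires price relatives bounded away from zero. For arbitrary price relatives over $T$ periods, the best regret known in this space is $O(n^2\log T)$, and the optimal order $O(n\log T)$ has required cubic space. We give a randomized Newton algorithm with expected regret $O(n\log(1+T/n))$ on every sequence of price relatives. It never stores more than $7n$ past price vectors, so its space is $O(n^2)$, and its expected amortized time is $O(n^2\log n)$ per period. A variant has the same regret with high probability against a market that watches its entire state, at a polylogarithmic extra cost in space and time.

## 1. Introduction

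An online investor divides her wealth among $n$ stocks before each trading period, knowing nothing about how prices will move. Following Cover (1991), she is compared with the best *constant-rebalanced portfolio* (CRP) in hindsight. Her *regret* is the amount by which her log-wealth falls short of that portfolio's.

Agarwal, Hazan, Kale and Schapire (2006) showed that an $n\times n$ matrix and a vector are enough memory for logarithmic regret. Their Online Newton Step (ONS) replaces each past loss by a quadratic. The quadratic is a valid bound only when no stock can do arbitrarily worse than another in one period. Later algorithms dropped this assumption, and each paid in regret or in memory. The closest work is that of Jouanne, Santoni and Scullin (2026). They reach the optimal order of regret while storing $O(n^2)$ past price vectors, and they ask whether $O(n)$ vectors suffice.

We show that they do if the investor may toss coins. Our algorithm keeps a weighted sample of past losses as logarithms. It holds back a fixed share of their curvature and releases it as the portfolio moves. The resulting gain pays for the decay of the Hessian, which is the main obstacle when price relatives are arbitrary. Sampling costs only a fraction of the growth of the Hessian's log-determinant. The sample therefore need not approximate the Hessian in every direction, and $O(n)$ vectors are enough.

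The analysis builds on several known ideas. The determinant potential is that of ONS. Jézéquel et al. (2022) combined it with a logarithmic barrier of constant weight. Extracting negative regret from the portfolio's movement is due to Luo et al. (2018) and Zimmert et al. (2022). Jouanne et al. (2026) obtain such a gain by re-expanding a surrogate of reduced curvature, and our rescaling of individual records is a relative of that device. Abernethy et al. (2012) and Mhammedi and Rakhlin (2022) track the leader by single Newton steps. Vaidya (1996) discards constraints of small leverage. Cohen et al. (2016) sample rows online by leverage, and Calandriello et al. (2017) do so inside ONS. Further tools are credited where they are used.

Unlike ONS, our algorithm is randomized, and its time bound is amortized. Its constants are large, and we report no experiments.

## 2. Notation and Preliminaries

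Throughout, $T\ge n\ge2$. In period $t$ the investor picks $p_t$ in the simplex $S_n$ and then sees a nonzero vector $r_t\in\mathbb R^n_{\ge0}$ of price relatives. We write

$$\ell_t(u)=-\log\frac{u\cdot r_t}{p_t\cdot r_t},\qquad \mathrm{Regret}=\max_{u\in S_n}\Big(-\sum_{t=1}^T\ell_t(u)\Big),$$

and $p^*$ denotes a maximizer. An *oblivious* market fixes the sequence in advance. An *adaptive* market picks $r_t$ after seeing $p_t$ and all earlier coin tosses. Space is counted in real numbers. Time is counted in arithmetic operations, comparisons and tosses of biased coins.

Let $\phi(y)=y-1-\log y$, $H(z)=\min(z^2,|z|)$ and $R(u)=-\sum_j\log(nu(j))$. We use the elementary bounds

$$\phi(1+z)\ge H(z)/4,\qquad \log y\le y/2\le\phi(y)+1. \tag{1}$$

Let $V=\{h:\mathbf 1\cdot h=0\}$, and let the columns of $U$ be an orthonormal basis of $V$. For a positive definite matrix $X$, put

$$X^-=U(U^\top XU)^{-1}U^\top,\qquad |X|_V=\det(U^\top XU)=\det X\cdot\frac{\mathbf 1^\top X^{-1}\mathbf 1}{n}. \tag{2}$$

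The last equality is Cramer's rule in the basis $(U,\mathbf 1/\sqrt n)$. The symbol $\preceq$ compares quadratic forms on $V$.

For fixed $n$, the minimax regret is $\frac{n-1}2\log T+O(1)$ (Ordentlich & Cover, 1998). By concavity of the logarithm, randomization cannot lower it. Theorem 1 of Agarwal et al. (2006) bounds the regret of ONS by $\frac{10n^{1.5}}\alpha\log\frac{nT}{\alpha^2}$ when $\min_jr_t(j)\ge\alpha\max_jr_t(j)$, and by $22n^{1.25}\sqrt{T\log(nT)}$ in general. Table 1 lists the later bounds that need no such $\alpha$.

*Table 1. Orders of growth for arbitrary price relatives. The earlier algorithms are deterministic.*

| Algorithm | Regret | Space | Time per period |
|---|---|---|---|
| Zimmert et al. (2022) | $n^2\log^2T$ | $\tilde O(\mathrm{poly}(n))$ | $\tilde O(\mathrm{poly}(n))$ |
| Mhammedi & Rakhlin (2022) | $n^2\log^5T$ | $n^2\log^2T$ | $n^3\log^2T$ |
| Jézéquel et al. (2022) | $n\log T$ | $nT$ | $\tilde O(n^2T)$ |
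| Jouanne et al. (2026) | $n^2\log T$ | $n^2$ | $n^3$ |
| Jouanne et al. (2026) | $n\log T$ | $n^3$ | $n^5$ |
| Theorem 1, part 1 | $n\log(1+T/n)$ | $n^2$ | $n^2\log n$, amortized |
| Theorem 1, part 2 | $n\log(1+T/n)$ | $\tilde O(n^2)$ | $\tilde O(n^2)$, amortized |

## 3. Sampled Newton Step

The Sampled Newton Step (SNS) keeps a portfolio $p$, a vector $g$, and a list of *records* $(w_i,v_i)$, each consisting of a weight and a nonnegative vector. The current list defines

$$A=\sum_iw_iv_iv_i^\top .$$

The algorithm works with a matrix $B$ that satisfies $0.98A\preceq B\preceq1.02A$ whenever it is used. Section 4 shows how to maintain $B$ cheaply. We write $\mathrm{clip}(y)$ for the point of $[0.95,1.05]$ nearest to $y$.

There are two rules for keeping the list short. Rule 1 has no parameters. Rule 2 takes the horizon $T$ and a failure probability $\delta\in(0,1)$, and uses

$$L=\log\frac{nT}\delta,\quad \epsilon=\frac1{100L},\quad \eta=\frac1{T^2},\quad \theta=\frac c{L^7},\quad M=\Big\lceil\frac{32nL}\theta\Big\rceil,$$

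where $c\in(0,1)$ is a sufficiently small absolute constant.

---

**SNS**

Start with $p=\frac1n\mathbf 1$, $g=0$, and the $n$ *permanent* records $(\lambda,ne_j)$, where $\lambda=5000$. All other records are *ordinary*.

In period $t$, play $p_t=p$. Set $a=r_t/(r_t\cdot p)$ and $g\leftarrow g-a$. Then apply the chosen rule.

- **Rule 1.** With probability $q=3a^\top B^-a$, add the record $(\frac1{2q},a)$. Call STEP. While some ordinary record has *score* $w_iv_i^\top B^-v_i<\frac16$, toss a fair coin to double its weight or delete it, and call STEP.
- **Rule 2.** Add the record $(\frac12,a)$ on level $0$ and call STEP. While some level holds at least $M$ records, HALVE the highest such level and call STEP.

**STEP.** Replace $p,v_i,g$ by

$$p'=p-B^-g,\qquad v_i'=\frac{\mathrm{clip}(v_i\cdot p')}{v_i\cdot p'}\,v_i,\qquad g'=g+\sum_iw_i\Big(\frac{v_i}{v_i\cdot p}-\frac{v_i}{v_i\cdot p'}+\frac{v_i-v_i'}4\Big).$$

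**HALVE.**

1. Let $\mathcal I$ index $M$ records of the level. Put $b_i=v_i-\mathbf 1$ and $Q=\eta I_n+\sum_{i\in\mathcal I}b_ib_i^\top$.
2. While some $i\in\mathcal I$ has $b_i^\top Q^{-1}b_i>\theta$, remove $i$ from $\mathcal I$ and update $Q$. The record stays in the list.
3. Draw independent uniform signs $\chi_i$ for $i\in\mathcal I$. If $\chi_i=-1$, delete record $i$. Otherwise replace it by $(2(1-\epsilon)w_i,\tilde v_i)$ on the next level, where $\tilde v_i=(1-\epsilon)v_i+\epsilon\mathbf 1$.

*Figure 1. The Sampled Newton Step algorithm.*

---

The algorithm solves no optimization problem and makes no projection onto the simplex.

**Theorem 1.** *For arbitrary price relatives, SNS has the following guarantees.*

1. *With Rule 1, against any oblivious market,*
$$\mathbb E[\mathrm{Regret}]\le6500\,n\log(1+T/n).$$
*The list never holds more than $7n$ ordinary records. The space is $O(n^2)$, and the expected total time is $O(n^2T\log n)$.*

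2. *With Rule 2, against any adaptive market, with probability at least $1-\delta$,*
$$\mathrm{Regret}\le6500\,n\log(1+T/n),$$
*the space is $O(n^2L^9)$, and the total time is $O(n^2TL^9)$.*

For the analysis, write $\|h\|^2=h^\top Ah$ and $\|v\|_*^2=v^\top A^-v$. The Euclidean norm is $\|\cdot\|_2$. Let $W=\sum_iw_i$. Under Rule 2, give a record on level $l$ the multiplier $\omega_i=(1-\epsilon)^{-4l}$. Permanent records, and all records under Rule 1, have $\omega_i=1$. Put $\bar A=\sum_i\omega_iw_iv_iv_i^\top$. Its initial value is $A_0=\lambda n^2I_n$.

A state is *regular* if $\|g\|_*\le0.02$ and every record satisfies

$$w_i\ge\tfrac12,\qquad |v_i\cdot p-1|\le0.05,\qquad 1\le\omega_i\le1.1. \tag{3}$$

The initial state is regular. The *surrogate loss* of a positive portfolio $u$ is

$$\Lambda(u)=F+g\cdot(u-p)+\sum_iw_iG(v_i,u),\qquad G(v,u)=\phi\Big(\frac{v\cdot u}{v\cdot p}\Big)+\frac14\phi(v\cdot u).$$

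The scalar $F$ appears only in the analysis. It starts at $0$, so initially $\Lambda(u)=6250R(u)$. Up to a constant, $\Lambda(u)$ equals

$$\Big[g+\sum_iw_i\Big(\frac{v_i}{v_i\cdot p}+\frac{v_i}4\Big)\Big]\cdot u-\frac54\sum_iw_i\log(v_i\cdot u).$$

STEP preserves the bracket and shifts each logarithm by a constant. We let $F$ change only during STEP, and in such a way that *STEP leaves the function $\Lambda$ unchanged*. The potential is

$$\Psi=F+20\log\frac{|\bar A|_V}{|A_0|_V}-5\|g\|_*^2 .$$

If a STEP multiplies each $v_i$ by $1+\gamma_i$, its *rescaling* is $\zeta=\sum_iw_i|\log(1+\gamma_i)|$. Let $Z$ be the sum of all rescalings so far.

**Lemma 2.** *Suppose that $|v_i\cdot x-1|\le0.051$ for all records. Then $x$ is positive, and $\|h\|^2\ge0.9\lambda\sum_jh(j)^2/x(j)^2$ for all $h\in\mathbb R^n$. Every $v\ge0$ with $v\cdot x\le1.051$ has $\|v\|_*^2\le1/4000$.*

*Proof.* The permanent vectors remain positive multiples of the $e_j$, which gives the first two claims. For the third, $|v\cdot h|\le(v\cdot x)\max_j|h(j)|/x(j)$, and $1.051^2/4500\le1/4000$. □

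In particular, $q<1$ in Rule 1.

A run is a sequence of *moves*, each consisting of an *edit* followed by a STEP. An edit subtracts a vector $a$ from $g$ and alters the ordinary records. Here $a=r_t/(r_t\cdot p)$ in the first move of a period, and $a=0$ otherwise. Let $A^+$ and $\bar A^+$ be the matrices just after the edit. The edit is *admissible* if it preserves (3) and $A^+\succeq0.8A$. The next two lemmas bound $\Psi$ from below and from above. We prove them after the theorem.

**Lemma 3.** *From a regular state, a move with an admissible edit leads to a regular state. With $\tau=\|a\|_*^2$ measured before the edit, the move changes the potential by*

$$\Delta\Psi\ge20\log\frac{|\bar A^+|_V}{|\bar A|_V}-5\tau+\frac\zeta{1000}.$$

**Lemma 4.** *In a regular state, every positive $u\in S_n$ satisfies*

$$\Psi+\sum_j\phi\Big(\frac{u(j)}{p(j)}\Big)\le\Lambda(u)+40R(u)+20n\log\frac W{\lambda n}+61n.$$

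*Proof.* **(Theorem 1)** Both parts rest on the inequality

$$-\sum_{s\le t}\ell_s(u)+\frac Z{1000}+\sum_j\phi\Big(\frac{u(j)}{p(j)}\Big)\le6290R(u)+20n\log\Big(1+\frac Tn\Big)+62n, \tag{4}$$

where $u$ is a positive portfolio and $t$ is the number of price vectors processed. In part 1 we prove (4) in expectation, at the end of the run, for each fixed $u$. In part 2 we prove that with probability at least $1-\delta$ it holds after every move, for all $u$ at once.

To obtain the regret bound from (4), take $u=(Tp^*+\mathbf 1)/(T+n)$, which is fixed in advance if the market is oblivious. Then $R(u)\le n\log(1+T/n)$, and $u$ trails $p^*$ by at most $T\log(1+n/T)\le n$. The regret is thus at most $6310\,n\log(1+T/n)+63n$, which gives the stated bound because $T\ge n$.

Taking instead $u=\frac1n\mathbf 1$, for which $R(u)=0$ and $\ell_s(u)\le\log n$, gives

$$\frac Z{1000}+\sum_j\phi\Big(\frac1{np(j)}\Big)\le T\log n+82T. \tag{5}$$

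Section 4 derives the space and time bounds from (5) and the list sizes found below.

**Part 1.** Adding a record or doubling a weight is an admissible edit. A record of score below $\frac16$ has $\sigma:=w_i\|v_i\|_*^2\le0.17$. Deleting it leaves $A^+\succeq(1-\sigma)A$, so this edit is admissible too. By Lemma 3, the state is regular after every move.

Let $m$ be the number of ordinary records. The scores sum to at most $\operatorname{tr}(B^-A)\le(n-1)/0.98$. Hence $m\le6.2(n-1)$ at the end of each period, and $m\le7n$ always. Each fair toss deletes a record with probability $\frac12$, and at most $T$ ordinary records are ever added. So the expected number of fair tosses is at most $2T$, and the run ends almost surely.

Fix $u$, put $W_*=\lambda n+T/2$, and consider after each move

$$Y=\Big[\Lambda(u)-\sum_{s\le t}\ell_s(u)\Big]+\Big[20n\,\frac{W+(T-t)/2}{W_*}\Big]+\Big[\frac Z{1000}-\Psi+0.8m\Big].$$

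We show that no bracket increases in conditional expectation.

*The first move of a period.* The expected added weight is at most $\frac12$, which handles the second bracket. Since $G(a,u)=\frac54\phi(a\cdot u)$, the expected change of $\Lambda(u)$ is at most

$$1-a\cdot u+\tfrac58\phi(a\cdot u)\le-\log(a\cdot u)=\ell_t(u). \tag{6}$$

This handles the first bracket. For the third, note that $3\tau/1.02\le q\le3\tau/0.98$. If the record is added, $\log|A|_V$ grows by $\log(1+\frac\tau{2q})\ge\log(1+\frac{0.98}6)\ge0.15$. By Lemma 3, the expected change of the third bracket is at most $5\tau-q(3-0.8)\le0$.

*A fair toss.* The record's expected weight is unchanged, and so are the expectations of the first two brackets. The determinant $|A|_V$ is multiplied by $1+\sigma$ or $1-\sigma$ with equal probability. By Lemma 3, the expected change of the third bracket is at most $-10\log(1-\sigma^2)-0.4<0$.

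So $Y$ is a supermartingale that starts at $6250R(u)+20n$. Lemma 4 and the bound $\log(W/W_*)\le W/W_*-1$ give

$$Y\ge(\text{left side of (4)})-40R(u)-20n\log\frac{W_*}{\lambda n}-41n.$$

Since $-\ell_s(u)\ge\log\min_ju(j)$, this bounds $Y$ below by a constant. By Fatou's lemma, the expected final value of $Y$ is at most its initial value. As $W_*/(\lambda n)\le1+T/n$, inequality (4) holds in expectation.

**Part 2.** Call a halving *good* if its final set $\mathcal I$ has size $k\ge M/2$ and, with all sums over $\mathcal I$,

- (a) $|\sum\chi_i|\le\epsilon k$;
- (b) $\sum\chi_ib_ib_i^\top\succeq-\epsilon Q$;
- (c) $\sum\chi_iG(\tilde v_i,u)\le\epsilon\big(2\eta+\sum G(\tilde v_i,u)\big)$ for all $u\in S_n$.

The following lemma is proved in Section 3.1.

**Lemma 5.** *Suppose a halving starts from a regular state in which every $\|v_i-\mathbf 1\|_2$ is at most $e^{6L}$. Conditionally on the past, it is good with probability at least $1-\delta/T$.*

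Consider the run for as long as all halvings have been good. We check by induction that its edits are admissible, and we track $\Psi$ and $\Lambda$.

*The first move of a period.* The edit is admissible and changes $\Lambda(u)$ by at most $\ell_t(u)$, by (6). Since $\bar A\preceq1.1A$, it raises $\log|\bar A|_V$ by at least $\log(1+\tau/2.2)\ge\tau/4$. Hence $\Delta\Psi\ge\zeta/1000$.

*A good halving.* All records on level $l$ have the same weight $w=\frac12(2-2\epsilon)^l$. By (a), the halving does not increase the total ordinary weight, which therefore stays at most $T/2$. So $W\le\lambda n+T/2$, and every occupied level has $l\le2L$. It follows that $\omega_i\le(1-\epsilon)^{-8L}\le1.1$. Also, $\tilde v_i\cdot p$ lies between $v_i\cdot p$ and $1$. Thus (3) is preserved.

On $V$, the records in $\mathcal I$ contribute $S=w\sum b_ib_i^\top$ to $A$. By (b), their replacements contribute

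$$(1-\epsilon)^3w\sum(1+\chi_i)b_ib_i^\top\succeq(1-\epsilon)^4S-\epsilon w\eta I_n.$$

We have $1.1\epsilon w\eta\le\frac1{100T}$, and $I_n\preceq A\preceq\bar A$ by Lemma 2. So $A^+\succeq0.8A$ and the edit is admissible. In $\bar A$, the next level's multiplier cancels the factor $(1-\epsilon)^4$, so $\bar A^+\succeq(1-\frac1{100T})\bar A$. Lemma 3 gives

$$\Delta\Psi\ge\frac\zeta{1000}-\frac n{4T}.$$

Replacing $v_i$ by $\tilde v_i$ moves both arguments of $\phi$ in $G$ toward $1$, so $G(\tilde v_i,u)\le G(v_i,u)$. By (c), the change of $\Lambda(u)$ is

$$w\sum\big[(1-\epsilon)(1+\chi_i)G(\tilde v_i,u)-G(v_i,u)\big]\le2w\epsilon\eta\le1/T.$$

*Summing the moves.* A good halving deletes at least $M/5$ records, so there are at most $5T/M\le T-1$ good halvings. Consequently

$$\Psi\ge\frac Z{1000}-\frac n4,\qquad \Lambda(u)\le6250R(u)+\sum_{s\le t}\ell_s(u)+1.$$

Lemma 4 now yields (4) for all $u$, and hence (5).

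By (5) and (1), $1/p(j)\le85n^2T$ for all $j$. Since $v_i\ge0$ and $v_i\cdot p\le1.05$, we get $\|v_i-\mathbf 1\|_2\le100n^2T\le e^{6L}$. So Lemma 5 applies to the next halving. A union bound over the first $T$ halvings shows that, with probability at least $1-\delta$, all halvings are good.

Finally, the highest full level is halved first, so every level holds fewer than $2M$ records. The list therefore has $O(ML)=O(nL^9)$ records. □

*Proof.* **(Lemma 3)** Let $\nu_0\le0.02$ be the value of $\|g\|_*$ before the edit. In the rest of the proof, $g$, $A$, $B$, the records and the norms refer to the state just after the edit, and $\nu=\|g\|_*$. By admissibility and Lemma 2,

$$\nu\le\frac{\nu_0+\sqrt\tau}{\sqrt{0.8}}\le0.041,\qquad 2\nu^2\le5\nu_0^2+5\tau. \tag{7}$$

Let $h=p'-p\in V$. From $0.98\|h\|^2\le h^\top Bh=-g\cdot h$ we get $\|h\|\le1.021\nu$. Lemma 2 then gives $|v_i\cdot h|\le0.001$. Hence $|v_i\cdot p'-1|\le0.051$ for all $i$, and $p'$ is a positive portfolio. Because $v_i\cdot p$ lies in the clipping interval,

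$$|\gamma_i|\le|v_i\cdot h|/0.949\le0.0011. \tag{8}$$

We treat the three terms of $\Psi$ in turn.

*The gradient.* The update can be written as

$$g'=(g+Bh)+(D-B)h-\frac14\sum_iw_i\gamma_iv_i,\qquad D=\sum_i\frac{w_iv_iv_i^\top}{(v_i\cdot p)(v_i\cdot p')}.$$

The first term is orthogonal to $V$. Since $0.9A\preceq D\preceq1.111A$, the second has dual norm at most $0.131\|h\|$. By Cauchy–Schwarz and (8), the third has dual norm at most $\frac14(\sum_iw_i\gamma_i^2)^{1/2}\le0.264\|h\|$.

The rescaled matrix dominates $0.9989^2A$. So the dual norm $\nu'$ of $g'$ in the new state satisfies $\nu'\le0.41\nu\le0.02$. Clipping restores (3), and the new state is regular.

*The scalar.* Equating the old and new expressions for $\Lambda(p')$ gives

$$F'=F+g\cdot h+\sum_iw_i\phi\Big(\frac{v_i\cdot p'}{v_i\cdot p}\Big)+\frac14\sum_iw_i\big[\phi(v_i\cdot p')-\phi(v_i'\cdot p')\big].$$

The derivative of $\phi(y)$ with respect to $\log y$ is $y-1$. Clipping moves $y$ toward $1$ through values with $|y-1|\ge0.05$. So the $i$th bracket is at least $0.05|\log(1+\gamma_i)|$, and

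$$F'\ge F-1.021\nu^2+0.0125\,\zeta.$$

*The determinant.* For $\xi\in[0,1]$, put $v_i(\xi)=(1+\gamma_i)^\xi v_i$ and form $\bar A(\xi)$ from these vectors. Lemma 2 applies to each such list with $x=p'$. Therefore

$$\Big|\frac d{d\xi}\log|\bar A(\xi)|_V\Big|=\Big|2\sum_i\omega_iw_i\log(1+\gamma_i)\,v_i(\xi)^\top\bar A(\xi)^-v_i(\xi)\Big|\le\frac{2.2\,\zeta}{4000}.$$

So STEP lowers $20\log|\bar A|_V$ by at most $0.011\zeta$.

Adding the three estimates, and using $1.021\nu^2+5\nu'^2\le2\nu^2$, we obtain

$$\Delta\Psi\ge20\log\frac{|\bar A^+|_V}{|\bar A|_V}+5\nu_0^2-2\nu^2+0.0015\,\zeta,$$

where $\bar A$ is the matrix before the edit. Now apply (7). □

*Proof.* **(Lemma 4)** Put

$$z_i=\frac{v_i\cdot u}{v_i\cdot p}-1,\qquad \Gamma=\sum_iw_i\phi(1+z_i),\qquad \Gamma_0=\sum_j\phi\Big(\frac{u(j)}{p(j)}\Big).$$

The permanent records give $\Gamma\ge\lambda\Gamma_0$. Split the records according to whether $|z_i|\le1$. Using $w_i\ge\frac12$ and (1),

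$$\frac{\|u-p\|}{1.05}\le\Big(\sum_{|z_i|\le1}w_iz_i^2\Big)^{1/2}+\sqrt2\sum_{|z_i|>1}w_i|z_i|\le2\sqrt\Gamma+4\sqrt2\,\Gamma\le1+7\Gamma.$$

Since $\|g\|_*\le0.02$, it follows that $|g\cdot(u-p)|\le1+\Gamma/2$. Hence

$$\Lambda(u)\ge F-1+\Gamma/2\ge F-1+41\Gamma_0. \tag{9}$$

Let $P=\operatorname{diag}(p)$. The matrix $P\bar AP$ has trace at most $1.22W$, because $\|Pv_i\|_2\le v_i\cdot p$. Its eigenvalues are at least $0.9\lambda$ by Lemma 2. Thus

$$\det\bar A\le\Big(\frac{1.22W}n\Big)^nn^{2n}e^{2R(p)},\qquad \mathbf 1^\top\bar A^{-1}\mathbf 1=p^\top(P\bar AP)^{-1}p\le\frac1{0.9\lambda}.$$

We have $|A_0|_V=(\lambda n^2)^{n-1}$ and $n\log1.22+\log(n/0.9)\le n$. So (2) gives

$$\log\frac{|\bar A|_V}{|A_0|_V}\le n\log\frac W{\lambda n}+2R(p)+n.$$

By (1), $R(p)=R(u)+\sum_j\log\frac{u(j)}{p(j)}\le R(u)+\Gamma_0+n$. Substituting these bounds and (9) into the definition of $\Psi$ proves the lemma. □

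### 3.1. Random Halving

Rule 2 is a merge-and-reduce scheme (Bentley & Saxe, 1980). Braverman et al. (2021) observed that such schemes withstand adaptive inputs. The pruning in HALVE follows the outlier removal of Dunagan and Vempala (2004). The next lemma is a version of the sparsification of Huber-type losses by Jambulapati et al. (2023), and it uses their iterated covering. We include a proof because we need it for plain random signs, with explicit dependence on $K$.

**Lemma 6.** *Let $L\ge1$, $k\le e^L$ and $e^{-2L}\le\eta\le1$. Let $b_1,\dots,b_k$ satisfy $\|b_i\|_2\le e^{6L}$ and $b_i^\top Q^{-1}b_i\le\theta$, where $Q=\eta I_n+\sum_ib_ib_i^\top$. Let $\psi_i:\mathbb R\to\mathbb R$ be differentiable, with $\psi_i(0)=0$ and $|\psi_i'(z)|\le K\min(1,|z|)$. Then, with probability at least $1-e^{-2L}$ over independent uniform signs, every $x$ with $\|x\|_2\le2$ satisfies*

$$\Big|\sum_i\chi_i\psi_i(b_i\cdot x)\Big|\le K\big(C\sqrt{\theta L^3}+e^{-20L}\big)\Big(\eta+\sum_iH(b_i\cdot x)\Big),$$

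*where $C$ is an absolute constant.*

*Proof.* For $\rho\in\{\eta,2\eta,4\eta,\dots\}$, let

$$\mathcal X_\rho=\Big\{x:\|x\|_2\le2,\ \sum_iH(b_i\cdot x)\le\rho\Big\}.$$

The first $O(L)$ of these sets cover the ball of radius $2$. Put $d(x,x')=\max_i|b_i\cdot(x-x')|$. If $x,x'\in\mathcal X_\rho$ and $d(x,x')\le s$, then

$$(x-x')^\top Q(x-x')\le\frac{20\rho s^2}{H(s)},\qquad \sum_i\big(\psi_i(b_i\cdot x)-\psi_i(b_i\cdot x')\big)^2\le4K^2\rho H(s). \tag{10}$$

For the first bound, $\sqrt H$ is subadditive, so $\sum_iH(b_i\cdot(x-x'))\le4\rho$. Also $z^2\le\max(1,s)H(z)$ for $|z|\le s$, and $\max(1,s)=s^2/H(s)$. The term $\eta I_n$ contributes at most $16\rho$.

For the second, let $y_i=\max(|b_i\cdot x|,|b_i\cdot x'|)$. The $i$th summand is at most $K^2\min(1,y_i^2)\min(s,2y_i)^2\le2K^2H(y_i)H(s)$, and $\sum_iH(y_i)\le2\rho$.

**Claim 1.** *Let $N(s)=320\theta\rho/H(s)$. A subset of $\mathcal X_\rho$ of $d$-diameter at most $s$ splits into at most $(2k+1)^{\lfloor N(s)\rfloor}$ pieces of $d$-diameter at most $s/2$.*

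*Proof.* We use the perceptron argument. Fix $x_0$ in the subset. For any $x$ in the subset, start from $y=x_0$. While some $i$ has $|b_i\cdot(x-y)|>s/4$, add $\pm\frac s{4\theta}Q^{-1}b_i$ to $y$, with the sign of $b_i\cdot(x-y)$. Each update lowers $(x-y)^\top Q(x-y)$ by at least $s^2/(16\theta)$. By (10), there are at most $N(s)$ updates. Group the points $x$ by their final $y$. □

Let $s_j=4e^{6L}2^{-j}$, and choose $J=O(L)$ with $ks_J\le e^{-20L}\eta$. Starting from $\mathcal P_0=\{\mathcal X_\rho\}$, the claim gives nested partitions $\mathcal P_j$ into cells of diameter at most $s_j$. Since $N(s_{j+1})\ge2N(s_j)$ and $\log(2k+1)\le2L$,

$$\log|\mathcal P_{j+1}|\le4LN(s_j).$$

Pick a representative in each cell. Use $0$ for $\mathcal X_\rho$, and let a cell that is not split keep its representative. Write $f(x)=\sum_i\chi_i\psi_i(b_i\cdot x)$, and consider the difference of $f$ between the representative of a cell of $\mathcal P_{j+1}$ and that of its parent.

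This difference is zero if $N(s_j)<1$. Otherwise, by (10) and Hoeffding's inequality, its absolute value exceeds

$$\sqrt{8C'LN(s_j)K^2\rho H(s_j)}=K\rho\sqrt{2560\,C'\theta L}$$

with probability at most $2e^{-C'LN(s_j)}$. For a large absolute constant $C'$, these probabilities sum to at most $e^{-2L}$ over all cells and all $O(L^2)$ pairs $(\rho,j)$.

Outside that event, telescoping along the cells that contain $x\in\mathcal X_\rho$ gives

$$|f(x)|\le JK\rho\sqrt{2560\,C'\theta L}+Kks_J.$$

The least $\rho$ with $x\in\mathcal X_\rho$ is at most $2(\eta+\sum_iH(b_i\cdot x))$, and the lemma follows. □

*Proof.* **(Lemma 5)** There are at most $T$ ordinary records, so $\log\det Q$ starts at no more than $14nL$. It never falls below $n\log\eta\ge-2nL$. Each removal multiplies $\det Q$ by $1-b_i^\top Q^{-1}b_i<e^{-\theta}$. So there are at most $16nL/\theta\le M/2$ removals, and $k\ge M/2\ge1/\theta$.

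By Hoeffding's inequality, (a) fails with probability at most $2e^{-\epsilon^2/(2\theta)}$.

For (b) we use the following bound of Tropp (2012). For fixed symmetric $n\times n$ matrices $X_i$ with $\|\sum X_i^2\|_{\rm op}\le\theta$, the least eigenvalue of $\sum\chi_iX_i$ is below $-\epsilon$ with probability at most $ne^{-\epsilon^2/(2\theta)}$. The matrices $X_i=Q^{-1/2}b_ib_i^\top Q^{-1/2}$ satisfy the hypothesis. For small $c$, the failure probabilities of (a) and (b) are each at most $e^{-2L}$.

For (c), write the two arguments of $\phi$ in $G(\tilde v_i,u)$ as

$$\tilde v_i\cdot u=1+(1-\epsilon)\,b_i\cdot u,\qquad \frac{\tilde v_i\cdot u}{\tilde v_i\cdot p}=1+\frac{1-\epsilon}{\tilde v_i\cdot p}\,b_i\cdot(u-p).$$

Each has the form $1+c_ib_i\cdot x$, with $\|x\|_2\le2$ and with $c_i\in[\frac12,2]$ independent of $u$. Each is at least $\epsilon/2$, because $\tilde v_i\ge\epsilon\mathbf 1$.

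Let $\hat\phi$ agree with $\phi$ on $[\epsilon/2,\infty)$ and follow its tangent line to the left of $\epsilon/2$. Then $\psi_i(z)=\hat\phi(1+c_iz)$ satisfies the hypothesis of Lemma 6 with $K=8/\epsilon$. For small $c$,

$$K\big(C\sqrt{\theta L^3}+e^{-20L}\big)\le\epsilon/16.$$

At the points $x$ in question, (1) gives $H(b_i\cdot x)\le16\psi_i(b_i\cdot x)$. So Lemma 6 yields

$$\sum\chi_i\psi_i(b_i\cdot x)\le\epsilon\Big(\eta+\sum\psi_i(b_i\cdot x)\Big).$$

Applying this to both arguments proves (c). The total failure probability is at most $4e^{-2L}\le\delta/T$. □

## 4. Space and Running Times

We maintain $B$ by the lazy updates of Karmarkar (1984). Each record carries a scalar $\mu_i$, equal to $1$ when the record is created or promoted, and

$$B=\sum_i\mu_iw_iv_iv_i^\top .$$

When STEP multiplies $v_i$ by $1+\gamma_i$, we divide $\mu_i$ by $(1+\gamma_i)^2$, which leaves $B$ unchanged. If $\mu_i$ leaves $[0.98,1.02]$, we *reset* it to $1$. This keeps $0.98A\preceq B\preceq1.02A$.

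A record that is reset has contributed at least $\frac12w_i\log1.02\ge\frac1{250}$ to $Z$ since $\mu_i$ was last set to $1$. So there are at most $250Z$ resets. By (5), this is $O(T\log n)$, in expectation under Rule 1 and whenever all halvings are good under Rule 2.

A reset, insertion, deletion or change of weight is a rank-one change of $B$. The Sherman–Morrison formula

$$(B+\beta vv^\top)^-=B^--\frac{\beta\,B^-vv^\top B^-}{1+\beta\,v^\top B^-v}$$

updates $B^-$ in $O(n^2)$ time and each score in $O(n)$ further time. Rescaling $v_i$ multiplies its score by $(1+\gamma_i)^2$. Initially $B^-=(I_n-\frac1n\mathbf 1\mathbf 1^\top)/(\lambda n^2)$.

**Rule 1.** There are at most $8n$ records, so the space is $O(n^2)$. Each move and each reset costs $O(n^2)$. The expected number of moves is at most $3T$, so the expected total time is $O(n^2T\log n)$.

**Rule 2.** Suppose all halvings are good. There are $O(nL^9)$ records, so the space is $O(n^2L^9)$. Each of the $O(T)$ calls of STEP costs $O(n^2L^9)$. Scores are not needed, so a reset costs $O(n^2)$. A halving makes $O(M)$ rank-one changes to $Q$ and $B$. Each costs $O(Mn)$, including the update of all the numbers $b_i^\top Q^{-1}b_i$. The $O(T/M)$ halvings therefore cost $O(TMn)$ together, and the total time is $O(n^2TL^9)$.

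This completes the proof of Theorem 1.

## 5. Conclusions

With randomization, the space used by the Online Newton Step is enough for the optimal order of regret, with no lower bound on the price relatives. Against an adaptive market, a polylogarithmic factor more space suffices.

Whether a deterministic polynomial-time algorithm can match these bounds remains open. Rule 2 uses its coins only to find signs satisfying (a)–(c), so a deterministic procedure for that task would derandomize it. It would also be useful to remove the logarithmic factors from part 2, to reduce the constants, and to analyze the algorithm in finite precision.
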